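\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The mixing time of motif sampling on sparse random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
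The Glauber chain of Lyu, M\'emoli and Sivakoff samples a homomorphism from a small motif into a large network by moving one node at a time. They bounded its mixing time on dense networks and left the sparse case open. We determine the mixing time up to a factor $n^{o(1)}$ for every fixed motif on weighted stochastic block networks whose parameters are powers of $n$, for almost every choice of the exponents. Either the chain is reducible or it mixes in $n^{\theta+o(1)}$ steps, where $\theta$ is the value of a deterministic bottleneck problem on finite graphs. For a path with $k\ge5$ nodes in $G(n,n^{-\alpha})$ the exponent is
$\min\{\lfloor (k-1)/2\rfloor(2\alpha-1)_+,\ \alpha,\ 2-2\alpha\}$.
Thus the sampler slows down abruptly at average degree $n^{1/2}$, is slowest at degree $n^{1/3}$, and speeds up again on sparser networks. For injective sampling of an arbitrary connected motif, we find the density at which slow mixing begins and the exact exponent near that density.
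\end{abstract}

\maketitle

\section{Introduction}

Large networks are usually studied through small samples. In a sparse network, a few independently chosen vertices span no edges, so an informative sample has to be conditioned on some connectivity. Lyu, M\'emoli and Sivakoff \cite{LMS} proposed \emph{motif sampling} for this purpose: fix a small graph $F$, and draw a random homomorphism from $F$ into the network. The method yields a family of network observables, and it supplies the training data in network dictionary learning \cite{LKVP}.

Two Markov chains for motif sampling are given in \cite{LMS}. The pivot chain requires $F$ to be a tree. The \emph{Glauber chain}, which resamples the position of one node of $F$ at each step, is defined for every motif, and it is the chain that was run on the Facebook100 data. Its mixing time is bounded in \cite[Thm.~2.4]{LMS} for tree motifs, under a contraction condition suited to dense networks. For sparse networks, which are the reason for introducing the method, the authors had no good bound and expected that mixing could be slow \cite[Rmk.~2.1]{LMS}. Two questions arise for a given motif and a given sparse network.
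\begin{itemize}
\item[(i)] (\emph{Irreducibility}) Can the chain reach every homomorphism?
\item[(ii)] (\emph{Speed}) If so, how many steps does it need?
\end{itemize}
We answer both questions for Erd\H{o}s--R\'enyi graphs and stochastic block networks with generic polynomial parameters.

\subsection{Our approach and contribution}

The main results are the following.
\begin{itemize}
\item For every motif we give a variational formula for the exponent of the worst-case mixing time (Theorem \ref{thm:main} and Corollary \ref{cor:main}). Block sizes, edge probabilities and weights may be different powers of $n$, so the model allows hubs and small dense communities. The exponent is infinite precisely when the chain is reducible.
\item For the $k$-chain motif on $G(n,n^{-\alpha})$ we compute the exponent for all $\alpha\in(0,1)$ (Theorem \ref{thm:chain}). As the average degree $d$ decreases, the mixing time passes through the regimes
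\[
1,\qquad (n/d^2)^{\lfloor (k-1)/2\rfloor},\qquad n/d,\qquad d^2 .
\]
\item For injective sampling of any connected motif of maximum degree $\Delta$, slow mixing begins at $\alpha=1/\Delta$. Just beyond this point the exponent is $m(\Delta\alpha-1)$, where $m$ is the largest distance from a node to the set of nodes of degree less than $\Delta$ (Theorem \ref{thm:onset}).
\end{itemize}

In a sparse network, a node of the motif typically has no alternative position. It can move only when the motif lies inside an unusually dense small subgraph, or has folded onto itself. We assign each homomorphism a \emph{dimension}, which measures on the scale $\log n$ how many homomorphisms are surrounded by equally rare subgraphs. The mixing exponent is the loss of dimension that cannot be avoided in travelling between two disjoint homomorphisms.

The main difficulty is the lower bound. The dimension is defined through graphs of bounded size, whereas the chain runs for polynomially many steps and may revisit the same vertices often. We cover a trajectory by bounded pieces and glue them again, keeping only the identifications between consecutive pieces. After an arbitrarily small change of parameters, this produces an admissible competitor in the variational problem, however long the trajectory was.

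Throughout, the motif is fixed and we determine exponents only. At an exceptional null set of parameters, the general theorem need not identify the exponent.

\subsection{Background and related work}

Dyer, Goldberg and Jerrum \cite{DGJ} studied the opposite regime of a long path and a fixed target graph, and proved a polynomial mixing bound by canonical paths. The sliding paths behind our bound $d^2$ are of this kind. The picture of a chain advancing by transporting folds goes back to de Gennes \cite{dG}.

For particular motifs, the communicating classes of the chain on $G(n,p)$ are closely related to known percolation models. Clique percolation was introduced in \cite{DPV} and analysed by Bollob\'as and Riordan \cite{BR}, who also pointed out the difficulty of passing to general subgraphs. Square percolation is treated in \cite{BFS,BCF}, and connectivity of spaces of homomorphisms into random graphs is discussed in \cite{FKM}. These works concern connectivity and do not give mixing times. See also \cite{KMN} for a density parameter governing graph bootstrap percolation.

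Our formula has the form of the critical depth of Holley and Stroock \cite{HS} for a finite energy landscape at low temperature, with $\log n$ as the inverse temperature. Here the state space grows with $n$, and barriers occur even when the stationary law is uniform. The dimension function, closed sets and free gluing come from the theory of zero--one laws and from Hrushovski's constructions \cite{SS,Hr,BS}. The extension estimates are weak forms of Spencer's \cite{Sp}, and the upper bound uses multicommodity flows \cite{Si}.

\subsection{Organization}

Section \ref{sec:main} defines the model and states the general theorem. Sections \ref{sec:chain} and \ref{sec:onset} give the two applications. The general theorem is proved in Appendix \ref{app:main}, and the explicit formulas in Appendix \ref{app:explicit}.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Graphs are finite and simple. A motif is a graph $F$ on $[k]$. We speak of the \emph{nodes} of a motif and the \emph{vertices} of any other graph. An event holds \emph{w.h.p.} if its probability tends to one as $n\to\infty$. Constants $c,C>0$ and implicit constants do not depend on $n$.

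\section{Motif sampling on sparse random networks}\label{sec:main}

\subsection{Random networks and the Glauber chain}

Fix positive numbers $a_1,\dots,a_q$ and a symmetric $q\times q$ matrix $(\alpha_{ij})$ with positive entries. The \emph{stochastic block network} $\G_n$ has $\lceil n^{a_i}\rceil$ vertices of type $i$. Vertices of types $i$ and $j$ are joined with probability $n^{-\alpha_{ij}}$, independently over pairs. For $q=1$ and $a_1=1$ this is $G(n,n^{-\alpha})$.

A \emph{typed graph} is a graph whose vertices have types in $[q]$. The \emph{pattern} $Q(\x)$ of a homomorphism $\x$ from $F$ to a typed graph records the types of the vertices $\x(v)$ and which of them coincide. We regard a pattern as a typed quotient of $F$, whose edges are the images of the edges of $F$. There are finitely many patterns.

Fix a function $w$ from patterns to $[-\infty,\infty)$ and write $w(\x)=w(Q(\x))$. A \emph{state} is a homomorphism with $w(\x)>-\infty$. The target distribution on the set $\Omega$ of states in $\G_n$ is
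\[
\pi(\x)=Z^{-1}n^{w(\x)},\qquad Z=\sum_{\x\in\Omega}n^{w(\x)}.
\]

\begin{ex}[Target distributions]\label{ex:weights}
The choice $w\equiv0$ gives a uniform homomorphism. If vertices and edges carry weights that are powers of $n$ determined by their types, then the weighted measure $\pi_{F\to\G}$ of \cite{LMS} also has the above form. Taking $w=0$ on injective patterns and $w=-\infty$ elsewhere gives a uniform injective homomorphism. \hfill$\blacktriangle$
\end{ex}

\begin{dfn}[Glauber chain]
At each step, choose $v\in[k]$ uniformly and resample $\x(v)$ from $\pi$ conditioned on the other coordinates. A \emph{move} is a passage between two states that differ in at most one node. The \emph{mixing time} $\tmix$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every initial state. It is infinite if the chain is reducible.
\end{dfn}

\begin{problem}[Mixing on sparse networks]
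Find the limit of $\log\tmix/\log n$.
\end{problem}

\subsection{Dimension and routes}

Let $H$ be a typed graph. We write $a_u$ and $\alpha_{uv}$ for the parameters of the types of $u$ and $v$. For $s\in\mathbb R$ and $U,X\subseteq V(H)$, put
\[
\delta_s(U)=\sum_{u\in U}(a_u+s)-\sum_{uv\in E(H[U])}\alpha_{uv},
\qquad
\dim_s(X)=\min_{X\subseteq U\subseteq V(H)}\delta_s(U).
\]
The parameter $s$ is a perturbation, and we omit it when it is zero. We write $\delta_s(H)=\delta_s(V(H))$. The \emph{dimension} $\dim_s(\x)$ of a state is that of its image. Note that the expected number of copies of $H$ in $\G_n$ has order $n^{\delta(H)}$.

A pattern $Q$ of finite weight is \emph{present} if $\delta(U)>0$ for all nonempty $U\subseteq V(Q)$, and \emph{absent} if $\delta(U)<0$ for some $U\subseteq V(Q)$. Its \emph{level} is $\ell(Q)=\delta(Q)+w(Q)$. We always assume that some pattern is present.

\begin{dfn}[Routes]
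An \emph{$s$-route} from $Q$ to $Q'$ is a typed graph $H$ together with states $\x_0,\dots,\x_T$ in $H$ such that
\begin{itemize}
\item[(i)] consecutive states differ by a move;
\item[(ii)] $\x_0$ and $\x_T$ have patterns $Q$ and $Q'$, and their images are disjoint;
\item[(iii)] $\dim_s(\x_0)=\delta_s(Q)$ and $\dim_s(\x_T)=\delta_s(Q')$.
\end{itemize}
Its \emph{height} is $\min_t\{\dim_s(\x_t)+w(\x_t)\}$. Let $\beta_s(Q,Q')$ be the supremum of the heights of all $s$-routes from $Q$ to $Q'$, with $\sup\emptyset=-\infty$.
\end{dfn}

Condition (iii) says that $H$ demands nothing unusual of the two end states. An $s$-route remains a route when $s$ increases, and its height does not decrease. Hence $\beta_s$ is nondecreasing in $s$.

\begin{ex}[Sliding a chain]\label{ex:slide}
Consider $G(n,n^{-\alpha})$ with $\alpha<1$ and $w\equiv0$. Let $F$ be the \emph{$k$-chain}, that is, the path $1,2,\dots,k$, with $k\ge4$. Let $H$ be a path $y_1,\dots,y_{3k}$. Start from $(y_1,\dots,y_k)$ and move node $i$ to $y_{i+2}$ for $i=1,\dots,k$ in turn. This shifts the chain by two, and $k$ such shifts form a route. Every state covers a subpath with at least $k-2$ vertices, and the height is $\delta(F)-2(1-\alpha)$. \hfill$\blacktriangle$
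\end{ex}

\subsection{Mixing of the Glauber chain}

Define
\begin{equation}\label{eq:theta}
\theta_s=\max_{Q,Q'\text{ present}}\Big\{\ell(Q)\wedge\ell(Q')-\beta_s(Q,Q')\Big\},\qquad \theta=\theta_0 .
\end{equation}
The one-sided limits at $s=0$ satisfy $0\le\theta_{0+}\le\theta\le\theta_{0-}\le\infty$.

\begin{thm}[Mixing time of the Glauber chain]\label{thm:main}
For every motif $F$, every $w$ and every $\eta>0$, the following hold w.h.p.
\begin{itemize}
\item[(i)] $\tmix\ge n^{\theta_{0+}-\eta}$. If $\theta_{0+}=\infty$, the chain is reducible.
\item[(ii)] If every pattern of finite weight is present or absent, then $\tmix\le n^{\theta_{0-}+\eta}$.
\end{itemize}
\end{thm}

Adding $u$ to every $a_i$ replaces $\beta_s$ by $\beta_{s+u}$. A monotone function has only countably many discontinuities, and the hypothesis of (ii) fails for only finitely many $u$. So the bounds match at all but countably many points of each such line. For $G(n,n^{-\alpha})$ and $w$ with values in $\{0,-\infty\}$, changing $s$ amounts to changing $\alpha$:
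\begin{equation}\label{eq:scale}
\beta_s^{(\alpha)}=(1+s)\,\beta_0^{(\alpha/(1+s))},\qquad s>-1 .
\end{equation}
This gives the following conclusion.

\begin{cor}[Mixing exponent]\label{cor:main}
Fix $F$, $w$ and $(\alpha_{ij})$. For almost every $(a_i)$ at which some pattern is present, w.h.p.\ the Glauber chain is reducible if $\theta=\infty$, and
\[
\tmix=n^{\theta+o(1)}\qquad\text{if }\theta<\infty .
\]
For uniform homomorphisms or uniform injective homomorphisms into $G(n,n^{-\alpha})$, only countably many values of $\alpha$ have to be excluded.
\end{cor}

Although there are infinitely many routes, the exponent can be approximated from both sides by finite searches.

\begin{prop}[Computing the exponent]\label{prop:compute}
Suppose that the parameters and the finite values of $w$ are rational, and that $\theta=\theta_{0+}$. There is an algorithm that decides whether $\theta$ is finite and, if it is, computes it to any prescribed accuracy.
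\end{prop}

\section{Application I: Sampling chain motifs}\label{sec:chain}

The $k$-chain is the motif used for the Facebook networks in \cite{LMS} and for dictionary learning in \cite{LKVP}. Here there are no exceptional densities.

\begin{thm}[Mixing time for the $k$-chain]\label{thm:chain}
Let $k\ge5$, $m=\lfloor(k-1)/2\rfloor$ and $0<\alpha<1$. W.h.p., the Glauber chain for a uniform homomorphism from the $k$-chain into $G(n,n^{-\alpha})$ has mixing time $n^{\vartheta+o(1)}$, where
\[
\vartheta=\min\{m(2\alpha-1)_+,\ \alpha,\ 2-2\alpha\}=
\begin{cases}
0, & \alpha\le \frac12,\\[2pt]
m(2\alpha-1), & \frac12\le\alpha\le\frac{m}{2m-1},\\[2pt]
\alpha, & \frac{m}{2m-1}\le\alpha\le\frac23,\\[2pt]
2-2\alpha, & \frac23\le\alpha .
\end{cases}
\]
\end{thm}

Each line corresponds to a different mechanism. In the first, every node has alternative positions. In the second, the middle node waits for a ladder of $m$ four-cycles that links it to an end of the chain. In the third, a single fold enters at one end and is passed along through four-cycles. In the last, a typical edge lies in too few four-cycles for this, and the chain slides as in Example \ref{ex:slide}.

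\begin{rmk}
The second interval shrinks to a point as $k\to\infty$. In this limit the exponent jumps from $0$ to $1/2$ when the average degree falls below $\sqrt n$. For the value $k=21$ used in \cite{LMS}, the interval is $[1/2,10/19]$. The maximum of $\vartheta$ is $2/3$ for every $k\ge5$. Hence the run length $2n\log n$ chosen in \cite{LMS} asymptotically exceeds the mixing time on all these graphs.
\end{rmk}

\section{Application II: Sampling copies of a general motif}\label{sec:onset}

Let $F$ be connected, with maximum degree $\Delta\ge1$. Call a node \emph{light} if its degree is less than $\Delta$, and \emph{heavy} otherwise. The \emph{depth} of a node is its distance from the set of light nodes. If $F$ is not regular, let $m(F)$ be the largest depth. For the $k$-chain with $k\ge3$ this is $\lfloor(k-1)/2\rfloor$.

\begin{thm}[Onset of slow mixing]\label{thm:onset}
There is $\alpha_F>1/\Delta$ such that the Glauber chain for a uniform injective homomorphism $F\to G(n,n^{-\alpha})$ satisfies the following w.h.p.
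\begin{itemize}
\item[(i)] If $0<\alpha<1/\Delta$, then $\tmix=n^{o(1)}$.
\item[(ii)] If $1/\Delta<\alpha<\alpha_F$ and $F$ is not regular, then $\tmix=n^{m(F)(\Delta\alpha-1)+o(1)}$.
\item[(iii)] If $1/\Delta<\alpha<\alpha_F$ and $F$ is regular, then the chain is reducible.
\end{itemize}
\end{thm}

In case (ii), a heavy node has an alternative position with stationary probability of order $n^{-(\Delta\alpha-1)}$. One might therefore expect the exponent $\Delta\alpha-1$. The factor $m(F)$ appears because a new opportunity to move can be created only at a light node, and has to be passed inward from there.

\begin{ex}[Grid motifs]
For the $r\times r$ grid with $r\ge3$, the light nodes form the boundary. For $\alpha$ slightly above $1/4$, the mixing exponent is $\lfloor(r-1)/2\rfloor(4\alpha-1)$. On the $r\times r$ torus the chain is reducible at these densities. \hfill$\blacktriangle$
\end{ex}

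\appendix

\section{Proof of the general mixing time bounds}\label{app:main}

\subsection{Preliminaries}

Let $P_v$ be conditional expectation under $\pi$ given all coordinates except $v$. The transition operator $k^{-1}\sum_vP_v$ is positive semidefinite, and its Dirichlet form is
\[
\mathcal E(f)=k^{-1}\E_\pi g^2,\qquad g=\Big(\sum_{v}(f-P_vf)^2\Big)^{1/2}.
\]
Let $\trel$ be the supremum of $\Var_\pi f/\mathcal E(f)$ over nonconstant $f$. By \cite[Sec.~12.2]{LP},
\[
(\trel-1)\log2\le\tmix\le\lceil\trel\log(4/\min\pi)\rceil .
\]
Since $\log(1/\min\pi)=O(\log n)$, and $\tmix\ge1$ when $|\Omega|\ge2$, it suffices to prove our bounds for $\trel$.

If $\z$ and $\z'$ differ only at $v$, then $P_vf(\z)=P_vf(\z')$, so $|f(\z)-f(\z')|\le g(\z)+g(\z')$. Thus every sequence of moves satisfies
\begin{equation}\label{eq:path}
(f(\z_0)-f(\z_T))^2\le4(T+1)\sum_{t=0}^Tg(\z_t)^2 .
\end{equation}

Call $X\subseteq V(H)$ \emph{$s$-closed} if $\dim_s(X)=\delta_s(X)$. Condition (iii) for a route says that the two end images are $s$-closed and induce exactly $Q$ and $Q'$. To \emph{glue} two typed graphs along a common induced subgraph is to identify its two copies in their disjoint union.

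\begin{lemma}[Gluing]\label{lem:glue}
\begin{itemize}
\item[(i)] If $X$ is $s$-closed in $H$, then $\delta_s(U)\ge\delta_s(U\cap X)$ for all $U\subseteq V(H)$.
\item[(ii)] Let $H$ be formed from $B_1,\dots,B_L$ by gluing each $B_j$ to $B_{j+1}$ along a subgraph that is $s$-closed in both. Then a subset of $V(B_j)$ has the same $\dim_s$ in $H$ as in $B_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Counting edges shows that $\delta_s$ is submodular. Hence
\[
\delta_s(U)-\delta_s(U\cap X)\ge\delta_s(U\cup X)-\delta_s(X)\ge0,
\]
which is (i). It follows that subsets of an $s$-closed set $X$ have the same $\dim_s$ in $H[X]$ as in $H$.

Now glue $B$ to a graph $K$ along a set $S$ that is $s$-closed in $B$. For $U\supseteq V(K)$ we have $\delta_s(U)-\delta_s(K)=\delta_s(U\cap V(B))-\delta_s(S)\ge0$. So $V(K)$ is $s$-closed in the result. Starting from $B_j$ and attaching the other pieces one at a time gives (ii).
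\end{proof}

Let $X\subseteq V(H)$, and let $\phi:X\to V(\G_n)$ be a type-preserving injection. Let $N(\phi)$ count the type-preserving injections $V(H)\to V(\G_n)$ that extend $\phi$ and send every edge not contained in $X$ to an edge.

\begin{lemma}[Extension counts]\label{lem:ext}
Fix $H$, $X$ and $\eta>0$. W.h.p., the following hold for all $\phi$.
\begin{itemize}
\item[(i)] $N(\phi)\le n^{\delta(H)-\dim(X)+\eta}$.
\item[(ii)] If $\delta(U)>\delta(X)$ for all $U\supsetneq X$, then $N(\phi)\ge c\,n^{\delta(H)-\delta(X)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Expand $\E N(\phi)^r$ as a sum over $r$-tuples of injections, chosen one after another. Let $U\supseteq X$ be the set that the current injection sends into $\phi(X)$ or into an earlier image. There are $O(1)$ choices for $U$ and for the restriction to $U$. Every edge not contained in $U$ is sent to a pair not used before. So the current injection contributes a factor $O(n^{\delta(H)-\delta(U)})$, and
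\[
\E N(\phi)^r=O\big(n^{r(\delta(H)-\dim(X))}\big).
\]
There are polynomially many $\phi$. Markov's inequality with large $r$ proves (i).

For (ii), the mean $\mu=\E N(\phi)$ has order $n^{\delta(H)-\delta(X)}$. Let $\Lambda$ be the expected number of ordered pairs of extensions, equal or not, that share a required edge. Such a pair shares a vertex outside $\phi(X)$, so the same count gives $\Lambda=O(\mu^2n^{-c})$. Janson's inequality \cite[Thm.~2.14]{JLR} bounds the probability of $N(\phi)\le\mu/2$ by $\exp(-\mu^2/(8\Lambda))$. A union bound finishes the proof.
\end{proof}

Let $\Omega_Q$ be the set of states in $\G_n$ with pattern $Q$. For present $Q$, apply the lemma with $H=Q$ and $|X|\le1$. W.h.p.,
\begin{equation}\label{eq:count}
|\Omega_Q|\ge c\,n^{\delta(Q)},\qquad \max_{u\in V(\G_n)}|\{\x\in\Omega_Q: u\in\x([k])\}|=o(|\Omega_Q|).
\end{equation}
For absent $Q$, the first moment bound shows that $\Omega_Q$ is empty w.h.p.

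\subsection{The upper bound}

We first lengthen a route so that its two ends can be prescribed simultaneously.

\begin{lemma}\label{lem:long}
Let $s>0$, and suppose that there is a $(-s)$-route of height $h$ from $Q$ to $Q'$. Then there is one of the same height in which the union $X$ of the end images induces the disjoint union of $Q$ and $Q'$, and $\delta(U)>\delta(X)$ for all $U\supsetneq X$.
\end{lemma}

\begin{proof}
Choose an odd $L\ge3$ with $sL>\delta(Q')$. Take $L$ copies of the route, traversed alternately forward and backward, and glue consecutive copies along their end images. Denote the successive end images by $X^0,\dots,X^L$. They are pairwise disjoint, and no edge joins $X^0$ to $X^L$. By Lemma \ref{lem:glue}, the result is a $(-s)$-route of height $h$. In particular,
\begin{equation}\label{eq:slack}
\delta(U)\ge\delta(X^j)+s|U\setminus X^j|\qquad\text{for }j\in\{0,L\}\text{ and }U\supseteq X^j .
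\end{equation}

Let $U\supsetneq X=X^0\cup X^L$. If $U$ is disjoint from some $X^j$, it splits into a part containing $X^0$ and a part containing $X^L$, with no edges between them. Applying \eqref{eq:slack} to both parts gives $\delta(U)>\delta(X)$. If $U$ meets every $X^j$, then $|U\setminus X^0|\ge L$, and \eqref{eq:slack} gives $\delta(U)\ge\delta(Q)+sL>\delta(X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
We may assume $\theta_{0-}<\infty$. Choose $s>0$ so that every pair $Q,Q'$ of present patterns has a $(-s)$-route of height
\[
h\ge\ell(Q)\wedge\ell(Q')-\theta_{0-}-\eta .
\]
Fix such a route $(H;\x_0,\dots,\x_T)$ for each pair, in the form given by Lemma \ref{lem:long}.

Write $\x\perp\y$ if the images are disjoint. By \eqref{eq:count}, for any two states, the states disjoint from both have $\pi$-measure at least $1/2$. Comparing through such a third state gives
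\begin{equation}\label{eq:disjoint}
\Var_\pi f\le4\sum_{\x\perp\y}\pi(\x)\pi(\y)(f(\x)-f(\y))^2 .
\end{equation}

Let $\x\in\Omega_Q$ and $\y\in\Omega_{Q'}$ with $\x\perp\y$. By Lemma \ref{lem:ext} (ii), at least $cn^{\delta(H)-\delta(Q)-\delta(Q')}$ type-preserving injective homomorphisms $\psi:H\to\G_n$ satisfy $\psi\x_0=\x$ and $\psi\x_T=\y$. Each gives a sequence of moves $(\psi\x_t)$, and we average \eqref{eq:path} over them.

Now sum over $\x$ and $\y$. For given $t$ and $\z$, Lemma \ref{lem:ext} (i) bounds the number of all $\psi$ with $\psi\x_t=\z$ by $n^{\delta(H)-\dim(\x_t)+\eta}$. If there is such a $\psi$, then $w(\z)=w(\x_t)$. Since $\dim\ge\dim_{-s}$, we then have $n^{-\dim(\x_t)}\le n^{-h}Z\pi(\z)$. The pair $Q,Q'$ therefore contributes to \eqref{eq:disjoint} at most
\[
CZ^{-1}n^{\ell(Q)+\ell(Q')-h+\eta}\,\E_\pi g^2 .
\]
By \eqref{eq:count}, $Z\ge cn^{\max(\ell(Q),\ell(Q'))}$. Summing over pairs gives $\trel\le Cn^{\theta_{0-}+2\eta}$, and $\eta$ was arbitrary.
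\end{proof}

\subsection{The lower bound}

Fix $s>0$ and put $R=2\lceil k(\max_ia_i+s)/s\rceil$. For a state $\x$ in a typed graph $K$, define its \emph{local dimension} by
\[
D(\x)=\min\{\delta(U):\ \x([k])\subseteq U\subseteq V(K),\ |U|\le R\}.
\]
We always have $D(\x)\le\delta(Q(\x))$. Call $\x$ \emph{generic} if equality holds. The next lemma places no restriction on the size of $K$ or on the length of the trajectory.

\begin{lemma}[Unfolding a trajectory]\label{lem:unfold}
Suppose that $\delta(U)\ge0$ for all $U\subseteq V(K)$ with $|U|\le R$. Let $\x_0,\dots,\x_T$ be a sequence of moves in $K$ between generic states with disjoint images and patterns $Q,Q'$. Then
\[
\beta_s(Q,Q')\ge\min_t\{D(\x_t)+w(\x_t)\}.
\]
\end{lemma}

\begin{proof}
Let $S_t$ minimize $\delta_s$ among the sets of size at most $R$ that contain the image of $\x_t$. The hypothesis and comparison with the image itself give
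\[
s|S_t|\le\delta_s(S_t)\le k(\max_ia_i+s).
\]
Hence $|S_t|\le R/2$, and $B_t=K[S_{t-1}\cup S_t]$ has at most $R$ vertices. By minimality, $S_t$ is $s$-closed in each of the adjacent pieces $B_t$ and $B_{t+1}$, and there $\dim_s(\x_t)=\delta_s(S_t)$.

Take disjoint copies of $B_1,\dots,B_T$ and glue $B_t$ to $B_{t+1}$ along $S_t$. Call the result $H$. Each $\x_t$ lifts to the copy of $S_t$ in $H$ and keeps its pattern. Consecutive lifts lie in a common piece, so they differ by a move. The first and last lifts have disjoint images, because their projections to $K$ do. By Lemma \ref{lem:glue}, the lift of $\x_t$ has $\dim_s$ equal to $\delta_s(S_t)\ge D(\x_t)$.

Finally, genericity gives
\[
\delta_s(S_0)=\delta(S_0)+s|S_0|\ge\delta(Q)+s|V(Q)|=\delta_s(Q),
\]
and the reverse inequality follows from minimality. The same holds at time $T$. So the lifts form an $s$-route of the required height.
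\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Fix $s>0$, present patterns $Q,Q'$, and a number $b$ with
\[
\beta_s(Q,Q')<b<\ell(Q)\wedge\ell(Q').
\]
It suffices to show that $\trel\ge cn^{\ell(Q)\wedge\ell(Q')-b-\eta}$ w.h.p.\ for every such choice. Call a state of $\G_n$ \emph{low} if $D(\x)+w(\x)\le b$.

For any real $r$, the expected number of sets $U$ with $|U|\le R$ and $\delta(U)\le r$ is $O(n^r)$. On these sets $\delta$ takes finitely many values, and each set contains $O(1)$ states. By Markov's inequality and \eqref{eq:count}, the following hold w.h.p.
\begin{itemize}
\item[(a)] No set of at most $R$ vertices has $\delta<0$.
\item[(b)] All but an $o(1)$ fraction of the states in $\Omega_Q$, and in $\Omega_{Q'}$, are generic.
\item[(c)] $\pi(\text{low states})\le n^{b+\eta}/Z$.
\end{itemize}

Delete the low states and consider the components of the remaining states under moves. The generic states in $\Omega_Q\cup\Omega_{Q'}$ remain. By (a) and Lemma \ref{lem:unfold}, generic states $\x\in\Omega_Q$ and $\y\in\Omega_{Q'}$ with disjoint images lie in different components. By (b) and \eqref{eq:count}, this applies to all but an $o(1)$ fraction of $\Omega_Q\times\Omega_{Q'}$.

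Give the components independent uniform signs. Let $f$ equal the sign on each component, and zero on the low states. For some choice of signs, the average of $(f(\x)-f(\y))^2$ over $\Omega_Q\times\Omega_{Q'}$ is at least $1$. Since $\pi$ is constant on each of the two sets, comparing $f(\x)$ and $f(\y)$ with $\E_\pi f$ gives
\[
\Var_\pi f\ge\tfrac14\big(\pi(\Omega_Q)\wedge\pi(\Omega_{Q'})\big)\ge c\,n^{\ell(Q)\wedge\ell(Q')}/Z .
\]
The value of $f$ changes only along moves that involve a low state, and then by one. So $\mathcal E(f)\le\pi(\text{low states})$, and (c) gives the bound.

If $\theta_{0+}=\infty$, we can choose $s,Q,Q'$ and $b$ so that $b$ is smaller than every finite value of $w$. By (a) there are then no low states. Thus $f$ is nonconstant with $\mathcal E(f)=0$, and the chain is reducible.
\end{proof}

\subsection{Computing the exponent}

\begin{proof}[Proof of Proposition \ref{prop:compute}]
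Enumerating $0$-routes gives upper bounds that converge to $\theta$. For lower bounds, fix a rational $s>0$ and form a finite directed graph. Its vertices are the isomorphism classes of triples $(S,\x,M)$, where $S$ is a typed graph on at most $R/2$ vertices, $\x$ is a state in $S$, and $M\subseteq V(S)$. The set $M$ records the surviving vertices of the initial image. The value of a triple is $\dim_s(\x)+w(\x)$, computed in $S$.

Draw an arc from $(S,\x,M)$ to $(S',\x',M')$ if $S$ and $S'$ can be realized as $s$-closed induced subgraphs covering one typed graph, so that $\x$ and $\x'$ differ by a move and $M'=M\cap V(S')$. A triple is initial if $Q(\x)=Q$, $\dim_s(\x)=\delta_s(Q)$ and $M=\x([k])$. It is final if $Q(\x)=Q'$, $\dim_s(\x)=\delta_s(Q')$ and $M\cap\x([k])=\emptyset$. A finite search finds the largest possible minimum value $\hat\beta_s$ along a path from an initial triple to a final one.

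Every such path glues to an $s$-route, so $\hat\beta_s\le\beta_s$. A $0$-route from a present pattern has $\delta\ge0$ on all subsets, by Lemma \ref{lem:glue} (i). The proof of Lemma \ref{lem:unfold} turns it into such a path, so $\hat\beta_s\ge\beta_0$. Substituting $\hat\beta_s$ in \eqref{eq:theta} therefore gives lower bounds for $\theta$, which converge to $\theta=\theta_{0+}$ as $s\downarrow0$. Finite heights are at least the least finite value of $w$. Hence, if $\theta=\infty$, one of these lower bounds is already infinite.
\end{proof}

\section{Proof of the explicit exponents}\label{app:explicit}

In this appendix $\delta(U)=|U|-\alpha|E(H[U])|$ and $\eps=\Delta\alpha-1$. A route means a $0$-route.

\subsection{An obstruction to moving deep nodes}

Let $F$ be connected and not regular, and let $\eps>0$. Put $m=m(F)$ and fix a node $v_*$ of depth $m$. Two nodes are \emph{twins} if they have the same neighbourhood. This is an equivalence relation, and depth is constant on its classes.

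A \emph{flip} moves a heavy node $u$ to a common neighbour of the positions of its neighbours that is not occupied by a member of the class of $u$. An injective homomorphism is \emph{locked} if no sequence of flips starting from it moves $v_*$. A flip from a locked homomorphism fixes $v_*$, and if the result is injective then it is locked.

\begin{lemma}\label{lem:lock}
Let $\x:F\to H$ be an injective homomorphism with $\dim(\x)>\delta(F)-(m\eps\wedge\alpha)$.
\begin{itemize}
\item[(i)] If $\dim(\x)=\delta(F)$, then $\x$ is locked.
\item[(ii)] If $\x$ is not locked, then $v_*$ can be moved by flipping only nodes of depth at least $2$.
\end{itemize}
\end{lemma}

\begin{proof}
Follow a sequence of flips from $\x$. Let $U$ be the set of vertices occupied so far, and colour each by the twin class of its first occupant. We claim that every node sits on a vertex of its own colour, so that the current map is injective. We also claim that the edges of $H[U]$ are those of $\x(F)$ together with the $\Delta$ edges required at the first visit to each new vertex.

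This holds initially, since an additional edge would give $\dim(\x)\le\delta(F)-\alpha$. For the same reason it is preserved by a flip to a new vertex. Suppose that $u$ flips to $y\in U$. Edges of $H[U]$ join adjacent classes, so the nodes of the colour of $y$ are adjacent to all $\Delta$ neighbours of $u$. They are therefore twins of $u$. This proves the claim.

It follows that the first flip in each class visits a new vertex. Each new vertex lowers $\delta(U)$ by $\eps$. In case (i) no flip is possible. In general, fewer than $m$ classes move, so for some $i\in[m]$ no node of depth $i$ moves. If $v_*$ moves, then $i<m$. The validity of a flip at depth greater than $i$ depends only on nodes of depth at least $i$. Deleting the flips at depth less than $i$ proves (ii).
\end{proof}

The flips in (ii) do not depend on the positions of the light nodes.

\subsection{General motifs}

\begin{proof}[Proof of Theorem \ref{thm:onset}]
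The only pattern of finite weight is $F$, and it is present for $\alpha<2/\Delta$. By Theorem \ref{thm:main} and \eqref{eq:scale}, it suffices to compute $\beta_0(F,F)$ on the open intervals in question.

\emph{Upper bounds on the height.} Let $\eps>0$. If $F$ is regular, any move from an injective state exhibits a set with $\delta\le\delta(F)-\eps$. The initial state of a route could not move, so there is no route. This proves (iii).

Otherwise assume $m\eps<\alpha$, and suppose that a route has height greater than $\delta(F)-m\eps$. Its initial state is locked by Lemma \ref{lem:lock} (i). A move of a heavy node is a flip, so it keeps the state locked. So does a move of a light node, because the flips provided by Lemma \ref{lem:lock} (ii) would already have been available before the move. Hence $v_*$ never moves, contrary to the disjointness of the end images. Thus $\beta_0\le\delta(F)-m\eps$.

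\emph{Construction of routes.} Let $\sigma$ be a word that contains every node. Start with a copy of $F$. For each letter $v$ in turn, create a vertex adjacent to the current positions of the neighbours of $v$, and move $v$ there. This gives a graph $H$ and states $\x_t$ with disjoint end images.

Fix $t$. Each vertex outside the image of $\x_t$ corresponds to one letter: the future letter that creates it, or the past letter that vacates it. Its \emph{parents} are the positions of the neighbours of the moving node at that letter. Every edge not contained in the image of $\x_t$ joins a vertex to one of its parents, in exactly one way. Hence, for $U\supseteq\x_t([k])$,
\begin{equation}\label{eq:parents}
\delta(U)-\delta(F)=\sum_{u\in U\setminus\x_t([k])}\big(1-\alpha\cdot\#\{\text{parents of $u$ in $U$}\}\big).
\end{equation}
If $\alpha<1/\Delta$, all terms are positive. We obtain a route of height $\delta(F)$, which proves (i).

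Now let $0<|\sigma|\eps<\alpha$. Let $U$ minimize \eqref{eq:parents}, and call a letter \emph{active} if its vertex lies in $U$. Each term equals $-\eps$ or is at least $\alpha-\eps$. A term of the second kind would make the sum positive. So every active vertex has $\Delta$ parents in $U$, and $\delta(F)-\dim(\x_t)$ is $\eps$ times the number of active letters. This yields three rules.
\begin{itemize}
\item[(a)] Light letters are inactive.
\item[(b)] A future letter is inactive if it directly follows an inactive future letter adjacent to it in $F$.
\item[(c)] A past letter $v$ is inactive if, for some neighbour $u$ of $v$, the next occurrence of $u$ is past and inactive.
\end{itemize}

Let $u_0,\dots,u_j$ be a path in $F$ with $u_0$ light. Define words by
\[
W_0=u_0,\qquad W_i=(u_0u_1\cdots u_i)\,W_0W_1\cdots W_{i-1}.
\]
We claim that an occurrence of $W_i$ in $\sigma$ has at most $i$ active letters, and none if it is entirely future or entirely past. For $i=0$ this is (a). For the inductive step, rules (a) and (b) show that the initial sweep $u_0\cdots u_i$ is inactive while it is entirely future. During the sweep only its letters $u_1,\dots,u_i$ can be active. The first occurrence of $u_{h-1}$ after the letter $u_h$ of the sweep lies in $W_{h-1}$. By (c) and induction, this $u_h$ is inactive once $W_{h-1}$ is past. During $W_h$ there are thus at most $i-h$ active letters in the sweep and $h$ in $W_h$. After $W_{i-1}$ there are none. This proves the claim.

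For each node take a shortest path to it from the light set, and let $\sigma$ be the concatenation of the corresponding words $W_j$. No letter is active at the beginning or at the end, and at most $m$ are active at any time. We obtain a route of height at least $\delta(F)-m\eps$. The word $\sigma$ depends only on $F$, so (ii) follows for $\alpha_F$ close enough to $1/\Delta$.
\end{proof}

\subsection{Chain motifs}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:chain}]
We may assume $\alpha>1/2$. Here $\eps=2\alpha-1$ and $\delta(F)=k(1-\alpha)+\alpha$. Take $v_*=m+1\in\{3,\dots,k-2\}$. By Theorem \ref{thm:main} (i), equation \eqref{eq:scale} and the continuity of $\vartheta$, it suffices to show that no route from the injective pattern to itself has height greater than $\delta(F)-\vartheta$. Suppose that there is one.

The image of each state induces a connected graph. If that graph has a cycle, then $\delta\le\delta(F)-\alpha$. If it is a tree on at most $k-2$ vertices, then $\delta\le\delta(F)-2(1-\alpha)$. Both cases are excluded. So the state is either an induced path on $k$ vertices, or it induces a tree and has exactly one coincidence. In a tree this coincidence must be a \emph{fold} $\x(i-1)=\x(i+1)$, whose \emph{tip} is $i$.

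In a folded state, no outside vertex has two neighbours in the image, since this would give dimension at most $\delta(F)-(1-\alpha)-\eps=\delta(F)-\alpha$. The image contains no four-cycle either. Therefore only the end nodes and the tip can move.

We show by induction that every state is either injective and locked, or folded with tip $2$ or $k-1$. The initial state is locked. From a locked state, a move of an inner node is a flip, and its result is injective because the path is induced. A move of an end node either creates a fold with tip $2$ or $k-1$, or gives an injective state, which is locked by Lemma \ref{lem:lock} (ii).

Consider a folded state with tip $2$; the other case is symmetric. A move of node $2$ or $k$ keeps the fold. A move of node $1$ gives an injective state. If that state were not locked, Lemma \ref{lem:lock} (ii) would provide a flip of one of the nodes $3,\dots,k-2$. The same move would be available in the folded state, which is impossible. This completes the induction.

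None of these moves displaces $v_*$. This contradicts the disjointness of the end images.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:chain}]
We argue directly, so as to cover every $\alpha$. Put $p=n^{-\alpha}$ and $d=np$. W.h.p.\ all degrees are $(1+o(1))d$, and all nontrivial eigenvalues of simple random walk are at most $1/2$ in absolute value \cite{CR}. Let $y_1,y_2,\dots$ be the stationary walk, and put $\z_j=(y_{j+1},\dots,y_{j+k})$. The law $\nu$ of $\z_j$ is within constant factors of $\pi$. Hence variances and expected conditional variances under $\nu$ and $\pi$ are comparable.

The correlation of $f(\z_0)$ and $f(\z_{2k})$ is at most $1/2$, so
\[
\Var_\nu f\le\E(f(\z_0)-f(\z_{2k}))^2\le k^2\,\E(f(\z_0)-f(\z_2))^2 .
\]
Suppose that $\z_0$ can be joined to $\z_2$ by boundedly many moves, with every intermediate state having law at most $M\pi$. Then \eqref{eq:path} gives $\trel\le CM$.

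\emph{Sliding.} Use the moves of Example \ref{ex:slide}. At each stage the state determines $(y_3,\dots,y_k)$, and each value of this vector has probability $O(n^{-1}d^{3-k})$. Since $\pi$ has order $n^{-1}d^{1-k}$, we get $\trel\le Cd^2=Cn^{2-2\alpha}$.

\emph{Passing one fold.} Let $1/2\le\alpha<2/3$ and $\eta>0$. By Lemma \ref{lem:ext}, w.h.p.\ the ends of every edge are joined by at least $cn^2p^3$ paths of length three, and any two distinct vertices have at most $n^\eta$ common neighbours. For $3\le i<k$, choose such a path $y_i,b_i,b_i',y_{i+1}$ uniformly. First move node $1$ to $y_3$. Then, for $i=3,\dots,k-1$, change four consecutive positions by the moves
\[
(y_i,\ast,y_i,y_{i+1})\to(y_i,b_i,y_i,y_{i+1})\to(y_i,b_i,b_i',y_{i+1})\to(y_i,y_{i+1},b_i',y_{i+1}).
\]
Finally move node $k-1$ to $y_{k+1}$ and node $k$ to $y_{k+2}$. At each stage the state determines $(y_3,\dots,y_k)$ and a specified one of $y_2$, $y_{k+1}$, $b_i$, $b_i'$. Given $(y_3,\dots,y_k)$, each value of that vertex has probability $O(n^\eta/(n^2p^3))$; here we use $n^2p^3\le d$. Therefore
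\[
\trel\le Cd^2n^\eta/(n^2p^3)=Cn^{\alpha+\eta}.
\]

\emph{Relaxing from the ends.} Let $\alpha<2/3$. If two random variables $Y,Y'$ have maximal correlation at most $\rho$, then the sum of the two conditional expectations has norm at most $1+\rho$ on mean-zero functions. This gives
\begin{equation}\label{eq:two}
(1-\rho)\Var f\le\E\Var(f\mid Y)+\E\Var(f\mid Y').
\end{equation}

For a vertex $o$ with neighbourhood $N(o)$, let $u$ be uniform in $N(o)$ and let $u'$ be uniform in $N(u)$. Let $\rho_o$ be their maximal correlation, and put $\rho=\max_o\rho_o$. We claim that w.h.p.
\begin{equation}\label{eq:link}
1-\rho\ge c\,(1\wedge np^2).
\end{equation}
Condition on $N(o)$. For $y\notin N(o)\cup\{o\}$, let $L_y$ be the orthogonal projection of $\mathbb R^{N(o)}$ onto the sum-zero vectors supported on $N(y)\cap N(o)$. These matrices are independent. The rank of $L_y$ is $(J-1)_+$, where $J$ is binomial with parameters $|N(o)|$ and $p$. Its mean is at least $c\,np^2(1\wedge np^2)$. By symmetry, $\sum_y\E L_y$ acts on sum-zero vectors as a scalar $\mu\ge cd(1\wedge np^2)$. Since $\alpha<2/3$, this is at least a positive power of $n$.

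By the matrix Chernoff bound \cite[Thm.~1.1]{Tr}, the least eigenvalue of $\sum_yL_y$ on sum-zero vectors is at least $\mu/2$, except with probability $ne^{-\mu/8}$. So w.h.p., for every $o$ and every sum-zero $\varphi\in\mathbb R^{N(o)}$,
\[
\E\Var(\varphi(u)\mid u')\ge cd^{-2}\sum_y\langle\varphi,L_y\varphi\rangle\ge c\,(1\wedge np^2)\Var\varphi(u).
\]
The least ratio of the left side to $\Var\varphi(u)$ is $1-\rho_o^2$. This proves \eqref{eq:link}.

Let $f=f(y_1,\dots,y_k)$ and $V_j=\E\Var(f\mid y_{j+1},\dots,y_k)$. Then $V_1\le C\mathcal E(f)$. For $j\le k-2$, condition on $y_{j+2},\dots,y_k$ and apply \eqref{eq:two} with $Y=y_{j+1}$ and $Y'=(y_1,\dots,y_j)$. By the Markov property their maximal correlation is at most $\rho$. Hence
\[
(1-\rho)V_{j+1}\le V_j+C\mathcal E(f),
\]
and so $V_{m+1}\le C(1-\rho)^{-m}\mathcal E(f)$. Since $k-m-1\le m+1$, the same bound holds for $\E\Var(f\mid y_1,\dots,y_{m+1})$ by reversal. The vectors $(y_1,\dots,y_{m+1})$ and $(y_{m+2},\dots,y_k)$ have maximal correlation at most $1/2$. One more application of \eqref{eq:two} gives
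\[
\trel\le C(1-\rho)^{-m}\le Cn^{m(2\alpha-1)_+}.
\]
The three bounds cover the four ranges in the statement.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} J. T. Baldwin and S. Shelah, \emph{Randomness and semigenericity}, Trans. Amer. Math. Soc. 349 (1997), 1359--1376.

\bibitem{BCF} J. Behrstock, R. A. \c{C}i\c{c}eksiz and V. Falgas-Ravry, \emph{Connectivity for square percolation and coarse cubical rigidity in random right-angled Coxeter groups}, arXiv:2502.18165.

\bibitem{BFS} J. Behrstock, V. Falgas-Ravry and T. Susse, \emph{Square percolation and the threshold for quadratic divergence in random right-angled Coxeter groups}, Random Structures Algorithms 60 (2022); arXiv:2009.14442.

\bibitem{BR} B. Bollob\'as and O. Riordan, \emph{Clique percolation}, Random Structures Algorithms 35 (2009), 294--322.

\bibitem{CR} F. Chung and M. Radcliffe, \emph{On the spectra of general random graphs}, Electron. J. Combin. 18 (2011), P215.

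\bibitem{DPV} I. Der\'enyi, G. Palla and T. Vicsek, \emph{Clique percolation in random networks}, Phys. Rev. Lett. 94 (2005), 160202.

\bibitem{DGJ} M. Dyer, L. A. Goldberg and M. Jerrum, \emph{Systematic scan for sampling colorings}, Ann. Appl. Probab. 16 (2006), 185--230.

\bibitem{FKM} S. Fadnavis, M. Kahle and F. Martinez-Figueroa, \emph{Warmth and mobility of random graphs}, arXiv:1009.0792.

\bibitem{dG} P.-G. de Gennes, \emph{Reptation of a polymer chain in the presence of fixed obstacles}, J. Chem. Phys. 55 (1971), 572--579.

\bibitem{HS} R. Holley and D. Stroock, \emph{Simulated annealing via Sobolev inequalities}, Comm. Math. Phys. 115 (1988), 553--569.

\bibitem{Hr} E. Hrushovski, \emph{A new strongly minimal set}, Ann. Pure Appl. Logic 62 (1993), 147--166.

\bibitem{JLR} S. Janson, T. {\L}uczak and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{KMN} B. Kolesnik, T. Makai, R. Nenadov, X. P\'erez-Gim\'enez, P. Pra{\l}at and M. Zhukovskii, \emph{The critical activation density in graph bootstrap percolation}, arXiv:2605.15066.

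\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., Amer. Math. Soc., 2017.

\bibitem{LKVP} H. Lyu, Y. H. Kureh, J. Vendrow and M. A. Porter, \emph{Learning low-rank latent mesoscale structures in networks}, Nature Communications 15 (2024), 224.

\bibitem{LMS} H. Lyu, F. M\'emoli and D. Sivakoff, \emph{Sampling random graph homomorphisms and applications to network data analysis}, J. Mach. Learn. Res. 24 (2023); arXiv:1910.09483.

\bibitem{SS} S. Shelah and J. Spencer, \emph{Zero-one laws for sparse random graphs}, J. Amer. Math. Soc. 1 (1988), 97--115.

\bibitem{Si} A. Sinclair, \emph{Improved bounds for mixing rates of Markov chains and multicommodity flow}, Combin. Probab. Comput. 1 (1992), 351--370.

\bibitem{Sp} J. Spencer, \emph{Counting extensions}, J. Combin. Theory Ser. A 55 (1990), 247--255.

\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012), 389--434.

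\end{thebibliography}

\end{document}
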